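\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\bF}{\mathbb F}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cX}{\mathcal X}
\newcommand{\cc}{\mathsf c}
\newcommand{\eps}{\varepsilon}
\newcommand{\ts}{\widetilde\sigma}
\newcommand{\tW}{\widetilde W}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
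\DeclareMathOperator*{\esssup}{ess\,sup}
\allowdisplaybreaks

\begin{document}

\title{Policy Iteration for Fully Nonlinear Stochastic Hamilton--Jacobi--Bellman Equations with Controlled Common Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study policy iteration for non-Markovian control problems in which the action enters the drift and both diffusion coefficients, including that of the noise generating the random environment. The associated stochastic Hamilton--Jacobi--Bellman equation is a fully nonlinear backward SPDE. The data are bounded, Lipschitz in the state, and only measurable in time and in the environment. Each iteration solves a linear backward SPDE and improves a relaxed policy up to a tolerance. When the idiosyncratic noise is uniformly nondegenerate, we prove that the $n$-th iterate is within $Cn^{-\beta}$ of the value function, almost surely and uniformly in time and state, in every dimension $d$. For smooth data with square-integrable rewards, mollified greedy policies make every step well defined. No smallness condition and no regularity of the maximizer or of the value function are assumed. We also treat degenerate problems with Lipschitz data and square-integrable rewards: $n$ iterations on a mollified problem with a small artificial viscosity give an error of order at most $(\log n)^{-1/(6d+7)}$.
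\end{abstract}

\section{Introduction}

Fix $T>0$ and a filtered probability space $(\Omega,\cF,\bF,\bP)$ with the usual conditions. Let $(W,\tW)$ be an $\bF$-Wiener process in $\R^{d_0}\times\R^{d_1}$. We call $W$ the common noise and $\tW$ the idiosyncratic noise. Write $\bF^W$ for the augmented filtration of $W$, $\cP^W$ for its predictable $\sigma$-algebra, and $\E_t=\E[\,\cdot\mid\cF^W_t]$.

Let $A$ be a compact metric space and $\mathcal A$ the set of $\bF$-progressive $A$-valued processes. A control $\alpha\in\mathcal A$ drives the state
\begin{equation}\label{state}
dX_s=b^{\alpha_s}(s,X_s)\,ds+\sigma^{\alpha_s}(s,X_s)\,dW_s+\ts^{\alpha_s}(s,X_s)\,d\tW_s,\qquad X_t=x\in\R^d .
\end{equation}
The coefficients and the rewards $f,G$ may depend measurably on the past of $W$. The gain and the value function are
\[
J(t,x;\alpha)=\E_t\Big[\int_t^Tf^{\alpha_s}(s,X_s)\,ds+G(X_T)\Big],\qquad V(t,x)=\esssup_{\alpha\in\mathcal A}J(t,x;\alpha).
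\]
Put $\Sigma^a=\sigma^a(\sigma^a)^\top+\ts^a(\ts^a)^\top$. For a random field $v$ with martingale part $\int\psi\,dW$, set
\[
L^av=\tfrac12\tr(\Sigma^aD^2v)+\tr\big((\sigma^a)^\top D\psi\big)+b^a\cdot Dv,\qquad H^a[v]=L^av+f^a,\qquad H[v]=\max_{a\in A}H^a[v].
\]
Dynamic programming leads to Peng's stochastic Hamilton--Jacobi--Bellman (SHJB) equation \cite{Peng}
\begin{equation}\label{shjb}
-dv=H[v]\,dt-\psi\,dW_t,\qquad v(T,\cdot)=G .
\end{equation}

If $\sigma$ and $\ts$ do not depend on the action, \eqref{shjb} is a semilinear backward stochastic partial differential equation (BSPDE). Molla and Qiu \cite{MQ} proved that policy iteration then converges exponentially, and they left the fully nonlinear case open. That case is our subject. The improved policy now depends on $D^2v$ and $D\psi$, so each iteration changes the principal part of the equation. The laws of the successive state processes may be mutually singular, which rules out the change of measure used in \cite{MQ}.

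\subsection{Main Results}

A \emph{policy} is a $\cP^W\otimes\cB(\R^d)$-measurable probability kernel $\pi(\omega,t,x;da)$ on $A$. A superscript $\pi$ denotes the average against this kernel, as in $\sigma^\pi$, $\Sigma^\pi$, $L^\pi$ and $H^\pi$. Regular solutions are classical in $x$; see Definition \ref{def:reg}.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1.} Policy iteration for the fully nonlinear SHJB equation
\smallskip\hrule\smallskip
\noindent\textbf{Initialization.} Take $\bar a\in A$, $\pi^0=\delta_{\bar a}$, and tolerances $0\le\eps_n\le n^{-2}$, $n\ge1$. For $n=0,1,\dots$ do:
\begin{enumerate}
\item \textbf{Policy evaluation.} Find a regular solution of the linear BSPDE
\begin{equation}\label{eval}
-dv^n=H^{\pi^n}[v^n]\,dt-\psi^n\,dW_t,\qquad v^n(T,\cdot)=G .
\end{equation}
\item \textbf{Policy improvement.} Choose a policy $\pi^{n+1}$ and a $\cP^W$-measurable process $\theta^{n+1}\ge0$ such that
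\begin{equation}\label{impr}
\big(H[v^n]-H^{\pi^{n+1}}[v^n]\big)(t,x)\le\theta^{n+1}_t\ \text{ for all }x,\qquad \E_t\int_t^T\theta^{n+1}_s\,ds\le\eps_{n+1}\ \text{ for all }t .
\end{equation}
\end{enumerate}
\hrule\medskip

We call any sequence $(\pi^n,v^n)_{n\ge0}$ with these properties a \emph{run}. The choice $\eps_n=0$ is Howard's exact algorithm. An exactly greedy policy is in general only measurable in $x$, and equations with measurable leading coefficients can be ill posed even without randomness \cite{Nad}. The tolerance removes this obstacle. Let $a^{n+1}(t,x)$ be a measurable maximizer of $a\mapsto H^a[v^n](t,x)$, let $\rho_h$ be a standard mollifier supported in the ball of radius $h$, and take
\begin{equation}\label{moll}
\pi^{n+1}(t,x)=\int_{\R^d}\delta_{a^{n+1}(t,y)}\,\rho_{h_{n+1}}(x-y)\,dy .
\end{equation}
Under Assumptions \ref{A1}--\ref{A3}, these policies produce a run for any positive tolerances and suitable deterministic radii $h_n$ (Proposition \ref{prop:run}).

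Our results concern bounded data that are Lipschitz in $x$ with constant $K$ (Assumption \ref{A1}). Nondegeneracy means $\ts^a(\ts^a)^\top\ge\gamma I$ (Assumption \ref{A2}). Define
\[
\Delta_n(t,x)=v^{n+1}(t,x)-v^n(t,x)+\eps_{n+1}.
\]

\begin{thm}\label{thm1}
Let Assumptions \ref{A1} and \ref{A2} hold. There are $\beta\in(0,1)$ and $C>0$, depending only on $d,K,\gamma,T$, such that every run of Algorithm 1 has the following properties. For all $n\ge1$ and $(t,x)\in[0,T]\times\R^d$, almost surely, $\Delta_n(t,x)\ge0$,
\begin{equation}\label{rate}
0\le V(t,x)-v^n(t,x)\le Cn^{-\beta},
\end{equation}
and
\begin{equation}\label{apost}
V(t,x)-v^n(t,x)\le C\Big(\int_{\R^d}e^{-|z-x|}\Delta_n(t,z)\,dz\Big)^{\beta}.
\end{equation}
\end{thm}

Estimate \eqref{apost} justifies stopping the algorithm when two successive iterates are close. Lemma \ref{lem:hold}(iii) turns $v^n$ into strict controls whose gain is asymptotically at least $v^n$.

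The exponent $\beta$ depends on $\gamma$. A different argument gives a bound whose constants do not. Put
\[
\delta_n=(\log n)^{-1/(6d+7)},\qquad n\ge3 .
\]

\begin{thm}\label{thm2}
Let Assumptions \ref{A1} and \ref{A2} hold. There is $C$, depending only on $d,K,T$, such that for every run of Algorithm 1, every $n\ge3$ with $\delta_n^2\le\gamma$, and every $(t,x)$,
\[
0\le V(t,x)-v^n(t,x)\le C\delta_n\qquad\text{a.s.}
\]
\end{thm}

This allows us to drop both nondegeneracy and smoothness.

\begin{cor}\label{cor}
Let Assumption \ref{A1} hold, and let $G$ and $\sup_a|f^a(t,\cdot)|$ be bounded in $L^2(\R^d)$ uniformly in $(\omega,t)$. Suppose that $(W,\tW,\widehat W)$ is an $\bF$-Wiener process for some $d$-dimensional $\widehat W$. Fix $n\ge3$. Mollify all data in $x$ with $\rho_{\delta_n}$ and add $\delta_n\,d\widehat W$ to the state equation. Then the policies \eqref{moll}, with suitable radii, give a run for the modified problem, and its $n$-th iterate satisfies
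\[
|V(t,x)-v^n(t,x)|\le C(\log n)^{-1/(6d+7)}\qquad\text{a.s., for all }(t,x).
\]
Here $V$ is the value function of the original problem and $C$ depends only on $d,K,T$.
\end{cor}

These results have three limitations. The rates are slower than the exponential rate of the semilinear case, and we do not claim that they are optimal. They count linear equations and say nothing about the cost of solving one. Finally, the exact algorithm is covered only when its evaluation equations have regular solutions.

\subsection{Literature, contributions, and organization of the paper}

Equation \eqref{shjb} was introduced in \cite{Peng}, and its viscosity theory is developed in \cite{Qiu18,Qiu26}. Linear super-parabolic BSPDEs have a Sobolev theory \cite{DM} and a Schauder theory \cite{LTY}. The regularity estimates of both depend on the spatial smoothness of the leading coefficients, which is not controlled along the iteration.

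Policy iteration goes back to Howard \cite{Howard}. For Markovian drift control, exponential convergence was proved by Kerimkulov, \v Si\v ska and Szpruch \cite{KSS}, and \cite{MQ} extends this to random coefficients. Possama\"i and Tangpi \cite{PT} study a different non-Markovian iteration, built on linear-quadratic problems, which allows volatility control under smallness or structural conditions.

For Markovian problems with controlled diffusion, Miao \cite{Miao} proves convergence in dimension one and under structural conditions on the covariance. Deng, Wang, Yu and Zhang \cite{DWYZ} prove convergence of the entropy-regularized algorithm in every dimension. Wang and Zhou \cite{WZ} obtain algebraic rates for nondegenerate discounted problems, assuming solvability of the evaluation equations when there is no regularization. The last two papers are the closest to ours, and the outline of our proof of Theorem \ref{thm1} is the same as theirs: a small increment forces the Bellman residual to be small in measure, and this in turn forces a small error.

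Their tools are finite-dimensional. They do not apply when the residual depends on the whole past of $W$ and contains the unbounded term $D\psi$. We use three ingredients instead.
\begin{itemize}
\item Upper and lower bounds for the time that a diffusion spends in a set depending on $W$. For deterministic sets these are due to Krylov and Safonov \cite{Krylov,KS,Krylov12}; see also \cite{FS}. We prove the conditional versions that we need. The upper bound uses the Brenier map in the manner of the transport proof of the isoperimetric inequality \cite{Villani}. The lower bound is modelled on the passage from reverse H\"older inequalities to negative moments for continuous martingales \cite{Kaz}.
\item A verification estimate that ignores the residual wherever $D^2v$ or $D\psi$ is large. It combines the doubling of variables \cite{CIL} and the contact maps of \cite{Cabre,Savin} with an It\^o inequality for the minimum of a random field.
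\item For Theorem \ref{thm2}, the extrapolations $v^n+\tau(v^{n+1}-v^n)$. For widely separated $\tau$, they violate the Bellman inequality, with bounded derivatives, on disjoint sets. One of them is therefore almost an upper bound for $V$.
\end{itemize}
To our knowledge, Theorem \ref{thm1} is the first convergence result for Howard-type iteration with random coefficients and controlled common noise. We have not found Theorem \ref{thm2} in the literature even for deterministic coefficients.

Section \ref{sec2} contains the assumptions and the basic properties of the algorithm. Section \ref{sec3} proves the estimates and the main results, and Section \ref{sec4} concludes.

\section{Preliminaries}\label{sec2}

\subsection{Notations}

We use $|\cdot|$ for the Euclidean norm of vectors and matrices and for Lebesgue measure. For a random set, the measure is taken at fixed $\omega$. Balls $B_r(x)$ are closed, $\langle h\rangle_U$ is the average of $h$ over $U$, and $\|\cdot\|_k$ is the norm of $H^{k,2}(\R^d)$. The matrix $D\psi$ has entries $\partial_i\psi^j$. Generic constants $c,C>0$ may change from line to line.

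Since $W$ is an $\bF$-Wiener process, $\E_u\xi=\E_s\xi$ for $\cF_s$-measurable $\xi$ and $u\ge s$. Likewise $\E[\xi\mid\cF_s]=\E_s\xi$ for $\cF^W_T$-measurable $\xi$. We use both facts without comment.

\begin{defn}\label{def:reg}
A bounded $\bF^W$-adapted field $v$, continuous in $(t,x)$, is \emph{regular} if $-dv=F_v\,dt-\psi\,dW_t$ for every $x$, where $F_v,\psi$ are $\cP^W\otimes\cB(\R^d)$-measurable, $(v,\psi,F_v)(t,\cdot)\in C_b^2\times C_b^1\times C_b$ for a.e. $(\omega,t)$, and
\[
\Theta_t:=\|v(t)\|_{C^2_b}+\|\psi(t)\|_{C^1_b}+\|F_v(t)\|_{C_b}\in L^2(\Omega\times[0,T]).
\]
We write $\cD v=(Dv,D^2v,D\psi)$. A regular solution of \eqref{eval} is a regular field with $v(T)=G$ and $F_v=H^{\pi^n}[v]$ for all $x$ and a.e. $(\omega,t)$.
\end{defn}

Let $dX_s=b_s\,ds+\sigma_s\,dW_s+\ts_s\,d\tW_s$ with bounded $\bF$-progressive coefficients. By the It\^o--Wentzell formula, $v(s,X_s)$ is the sum of a martingale and the time integral of
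\begin{equation}\label{IW}
\Big[-F_v+\tfrac12\tr\big((\sigma_s\sigma_s^\top+\ts_s\ts_s^\top)D^2v\big)+\tr(\sigma_s^\top D\psi)+b_s\cdot Dv\Big](s,X_s).
\end{equation}
This is classical for $v*\rho_h$ \cite{Kunita}, and it extends to regular $v$ by dominated convergence.

\subsection{Assumptions and Auxiliary Results}

\begin{ass}\label{A1}
The functions $b,\sigma,\ts,f$ are $\cP^W\otimes\cB(\R^d)\otimes\cB(A)$-measurable and continuous in $a$, and $G$ is $\cF_T^W\otimes\cB(\R^d)$-measurable. For some $K\ge1$, each of them is bounded by $K$ and $K$-Lipschitz in $x$.
\end{ass}

\begin{ass}\label{A2}
For some $\gamma\in(0,1]$, we have $\ts^a(\ts^a)^\top\ge\gamma I$ for all $(\omega,t,x,a)$.
\end{ass}

Assumption \ref{A2} implies $d_1\ge d$. By Jensen's inequality, it also gives, for every policy,
\begin{equation}\label{super}
\Sigma^\pi-\sigma^\pi(\sigma^\pi)^\top\ge\gamma I .
\end{equation}
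The next assumption serves only to solve \eqref{eval}. Its constants do not enter the rates.

\begin{ass}\label{A3}
The data are smooth in $x$. For each $j\ge0$, the derivatives $D^jb$, $D^j\sigma$, $D^j\ts$ are bounded, and $D^jG$ and $\sup_a|D^jf^a(t,\cdot)|$ are bounded in $L^2(\R^d)$ uniformly in $(\omega,t)$.
\end{ass}

We recall the Sobolev theory of linear BSPDEs \cite{DM}.

\begin{lem}\label{lem:lin}
Suppose that $\Sigma^\pi,\sigma^\pi,b^\pi$ have bounded $x$-derivatives of all orders and satisfy \eqref{super}. Suppose that $\E\|G\|_k^2+\E\int_0^T\|f^\pi\|_k^2\,ds<\infty$ for all $k$. Then $-dv=H^\pi[v]\,ds-\psi\,dW$, $v(T)=G$, has a unique Sobolev solution on each interval $[t,T]$. It is continuous in every $H^{k,2}$, and
\[
\E\sup_{s\in[t,T]}\|v(s)\|_k^2+\E\int_t^T\|\psi(s)\|_k^2\,ds\le C_k\,\E\Big[\|G\|_k^2+\int_t^T\|f^\pi(s)\|_k^2\,ds\Big].
\]
\end{lem}

\begin{prop}\label{prop:run}
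Let Assumptions \ref{A1}--\ref{A3} hold and let $0<\eps_n\le n^{-2}$. There are deterministic radii $h_n>0$ for which the policies \eqref{moll} produce a run.
\end{prop}

\begin{proof}
Let $\pi^n$ be constant or of the form \eqref{moll}. In the second case, for $\phi=b,\sigma,\Sigma,f$,
\[
\phi^{\pi^n}(t,x)=\int\phi^{a^n(t,y)}(t,x)\rho_{h_n}(x-y)\,dy .
\]
In both cases Lemma \ref{lem:lin} applies. Apply it on $[t,T]$ with the rewards multiplied by the indicator of an event in $\cF^W_t$. This shows that $\|v^n(t)\|_k^2+\E_t\int_t^T\|\psi^n\|_k^2\,ds$ is bounded uniformly in $(\omega,t)$. By Sobolev embedding, $v^n$ is regular, and $\Theta'_s=1+\|v^n(s)\|_{C^3_b}+\|\psi^n(s)\|_{C_b^2}$ satisfies $\E_t\int_t^T\Theta'_s\,ds\le C_n$.

A measurable maximizer $a^{n+1}$ exists by the measurable maximum theorem. The functions $H^a[v^n](s,\cdot)$ are $C\Theta_s'$-Lipschitz uniformly in $a$. Hence $a^{n+1}(s,y)$ maximizes $H^a[v^n](s,x)$ up to an error $2C\Theta'_s|x-y|$. So \eqref{impr} holds with $\theta^{n+1}=2Ch_{n+1}\Theta'$ once $h_{n+1}$ is small enough.
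\end{proof}

From now on, Assumptions \ref{A1} and \ref{A2} are in force. Let $\cX$ be the class of It\^o processes $dX_s=b_s\,ds+\sigma_s\,dW_s+\ts_s\,d\tW_s$ whose coefficients are $\bF$-progressive and satisfy
\[
|b_s|,\ |\sigma_s|,\ |\ts_s|\le2K,\qquad \ts_s\ts_s^\top\ge\gamma I .
\]
The exponential martingale inequality gives $C=C(d,K,T)$ such that, for $X\in\cX$, $r>0$ and $\ell\in\R$,
\begin{equation}\label{tail}
\bP\big(|X_u-X_s|\ge\ell r\mid\cF_s\big)\le Ce^{-\ell}\qquad\text{whenever }0\le u-s\le(16+T)r^2 .
\end{equation}

Given a run, define the Bellman residual and the improvement error by
\[
R^n=H[v^n]-F_{v^n}\ge0,\qquad e^n=H[v^n]-H^{\pi^{n+1}}[v^n]\in[0,\theta^{n+1}].
\]
The residual is continuous in $x$. Subtracting two evaluation equations shows that $w^n=v^{n+1}-v^n$ satisfies
\begin{equation}\label{incr}
F_{w^n}=L^{\pi^{n+1}}w^n+R^n-e^n,\qquad w^n(T)=0 .
\end{equation}

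\begin{lem}\label{lem:hold}
Fix a run, an index $n$ and a point $(t,x)$. Let $o(1)$ denote random variables that tend to $0$ in $L^1$ as $k\to\infty$.
\begin{enumerate}
\item[(i)] $|v^n(t,x)|\le K(1+T)$.
\item[(ii)] There are $X^k\in\cX$ with $X^k_t=x$ and $\E_t\int_t^TR^n(s,X^k_s)\,ds\le\Delta_n(t,x)+o(1)$. Hence $\Delta_n\ge0$.
\item[(iii)] There are $\alpha^k\in\mathcal A$ with $J(t,x;\alpha^k)\ge v^n(t,x)-o(1)$. Hence $v^n\le V$.
\end{enumerate}
\end{lem}

\begin{proof}
Divide $[t,T]$ into $k$ equal parts and let $[s]$ be the last grid point not exceeding $s$. Let $X^k\in\cX$ start from $x$, and let $h$ be a random field that is continuous in $x$ and satisfies $\sup_x|h|\in L^1(\Omega\times[0,T])$. Then
\begin{equation}\label{freeze}
\E\int_t^T\big|h(s,X^k_s)-h(s,X^k_{[s]})\big|\,ds\to0 .
\end{equation}
Indeed, $(X_s^k)_k$ is tight, $X_s^k-X^k_{[s]}\to0$ in probability, and $h(\omega,s,\cdot)$ is uniformly continuous on balls.

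For a policy $\pi$, construct $X^k$ interval by interval with coefficients $b^\pi$, $\sigma^\pi$ and $(\Sigma^\pi-\sigma^\pi(\sigma^\pi)^\top)^{1/2}$, all evaluated at $(s,X^k_{[s]})$. The last matrix acts on the first $d$ components of $\tW$. By \eqref{super}, $X^k\in\cX$. For regular $u$, \eqref{IW} and \eqref{freeze} give
\[
u(t,x)=\E_t\Big[u(T,X_T^k)+\int_t^T(F_u-L^\pi u)(s,X^k_{[s]})\,ds\Big]+o(1).
\]
Taking $(u,\pi)=(v^n,\pi^n)$ proves (i). Taking $(u,\pi)=(w^n,\pi^{n+1})$, and using \eqref{incr}, \eqref{impr} and \eqref{freeze} with $h=R^n$, proves (ii).

For (iii), solve \eqref{state} interval by interval with $\alpha^k_s=a^{n+1}(s,X^k_{[s]})$, where $a^{n+1}$ is a measurable maximizer of $H^a[v^n]$. By \eqref{IW},
\[
J(t,x;\alpha^k)-v^n(t,x)=\E_t\int_t^T\big(H^{\alpha_s^k}[v^n]-F_{v^n}\big)(s,X^k_s)\,ds .
\]
By \eqref{freeze} and Assumption \ref{A1}, replacing $X^k_s$ by $X^k_{[s]}$ costs $o(1)$. The integrand then equals $R^n(s,X^k_{[s]})\ge0$.
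\end{proof}

\section{Convergence Analysis}\label{sec3}

\subsection{Conditional Occupation Estimates}

\begin{prop}\label{prop:upper}
There is $C=C(d,K,T)$ such that, for $X\in\cX$, $t<t'\le T$ and every $\cP^W\otimes\cB(\R^d)$-measurable $\phi\ge0$,
\[
\E\Big[\int_t^{t'}\phi(s,X_s)\,ds\,\Big|\,\cF_t\Big]\le C\Big(\frac{\sqrt{t'-t}}{\gamma}\Big)^{\frac d{d+1}}\Big(\E_t\int_t^{t'}\!\!\int_{\R^d}\phi^{d+1}\,dy\,ds\Big)^{\frac1{d+1}}.
\]
\end{prop}

\begin{proof}
It suffices to prove the inequality with both conditional expectations replaced by the expectation under $\bP(\,\cdot\mid E)$, for each non-null $E\in\cF_t$. We work under this measure. Put $\cG_s=\cF_t\vee\cF^W_s$ and allow $\phi$ to be predictable for this filtration. After a translation, $X_t=0$. Let $\mu_s$ be the law of $X_s$ given $\cG_s$. By H\"older's inequality, it is enough to show that $\mu_s$ has a density $p_s$ for a.e. $(\omega,s)$, with
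\begin{equation}\label{dens}
\gamma\,\E\int_t^{t'}\!\!\int p_s^{1+1/d}\,dy\,ds\le C\sqrt{t'-t}.
\end{equation}

Let $\mathsf u$ be the uniform law on $B_1(0)$, and let $\Phi(\mu)$ be the maximum of $\E[\xi\cdot\eta]$ over all couplings $\xi\sim\mu$, $\eta\sim\mathsf u$. Then $0\le\Phi(\mu)\le\int|y|\,d\mu$. Adding an independent centered Gaussian vector to $\xi$ shows that Gaussian convolution does not decrease $\Phi$.

Put $S=(\ts\ts^\top)^{1/2}$, $B=\int S^{-1}\ts\,d\tW$ and $\varsigma=\sqrt\gamma/2$. By L\'evy's theorem, $(W,B)$ is an $\bF$-Wiener process. Also $\ts\,d\tW=S\,dB$ and $S-\varsigma I\ge\varsigma I$. Fix $s$ and $h>0$, and put $\xi=X_s+\varsigma(B_{s+h}-B_s)$. Given $\cG_{s+h}$, this vector has the positive density $p_s^h=\mu_s*g_{\varsigma^2h}$, where $g_r$ is the Gaussian density with covariance $rI$.

By the theorems of Brenier and McCann \cite[Chapters 2 and 4]{Villani}, there is a unique convex $1$-Lipschitz function $\varphi$ with $\varphi(0)=0$ whose gradient pushes $p^h_s$ to $\mathsf u$. It attains $\Phi(p_s^h)$, and its Alexandrov Hessian satisfies $\det D^2\varphi=|B_1|p_s^h$ a.e. Uniqueness and the Arzel\`a--Ascoli theorem show that $\varphi$ depends continuously on $\mu_s$, so it is $\cG_s$-measurable. The vector $\eta=D\varphi(\xi)$ has law $\mathsf u$ given $\cG_{s+h}$. Therefore
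\[
\E\Phi(\mu_{s+h})\ge\E[\eta\cdot X_{s+h}]
=\E\Phi(p^h_s)+\E\Big[\eta\cdot\int_s^{s+h}\big(b_r\,dr+\sigma_r\,dW_r+(S_r-\varsigma I)\,dB_r\big)\Big].
\]
By It\^o's formula,
\[
\eta=\E[\eta\mid\cF_s]+\varsigma\int_s^{s+h}\mathsf H_r\,dB_r,\qquad \mathsf H_r=D^2(\varphi*g_{\varsigma^2(s+h-r)})\big(X_s+\varsigma(B_r-B_s)\big)\ge0 .
\]
Hence the $dW$ integral contributes zero, and the $dB$ integral contributes at least $\varsigma^2\int_s^{s+h}\E\tr\mathsf H_r\,dr$. The measure $\Delta\varphi$ dominates the trace of the Alexandrov Hessian. The arithmetic-geometric mean inequality thus gives
\[
\E\tr\mathsf H_r=\E\int p_s^h\,d(\Delta\varphi)\ge d|B_1|^{1/d}\,\E\int(p^h_s)^{1+1/d}\,dy .
\]
We have shown that
\[
\E\Phi(\mu_{s+h})-\E\Phi(\mu_s)\ge c_d\gamma h\,\E\int(p_s^h)^{1+1/d}\,dy-2Kh .
\]
Divide by $h$, integrate over $s\in[t,t'-h]$, and use $\E|X_s|\le C\sqrt{t'-t}$. As $h\downarrow0$, weak lower semicontinuity of the norm and Fatou's lemma give \eqref{dens}.
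\end{proof}

In the rest of this subsection, constants may depend on $d,K,\gamma,T$. For $X\in\cX$, let $\mu_s$ be the law of $X_s$ given $\cF_s^W$. We take the weakly continuous version formed by the marginals of a regular conditional law of the path given $\cF^W_T$. Put $q=3+8K^2/\gamma$.

\begin{lem}\label{lem:bar}
Let $\xi_s\in\R^d$ and $\varrho_s>0$ be deterministic, continuous and piecewise linear on $[s_0,s_1]$. Suppose that $\varrho_s(1+|\xi_s'|+|\varrho'_s|)\le L_0$ and $\int_{s_0}^{s_1}\varrho_s^{-2}ds\le L_0$. Set
\[
\varphi_s(y)=\big(1-|y-\xi_s|^2/\varrho_s^2\big)_+^q,\qquad Z_s=\int\varphi_s\,d\mu_s .
\]
There is $C$, depending also on $L_0$, such that for every $\bF^W$-stopping time $\tau\in[s_0,s_1]$,
\[
\varphi_{s_0}(X_{s_0})\le C\,\E[\varphi_{s_1}(X_{s_1})\mid\cF_{s_0}],\qquad \E\big[Z_{s_1}^{-1/q}\mid\cF^W_\tau\big]\le CZ_\tau^{-1/q}.
\]
\end{lem}

\begin{proof}
Put $z=(X_s-\xi_s)/\varrho_s$ and $h=(1-|z|^2)_+$. The drift $\mathsf d_s$ of $\varphi_s(X_s)=h^q$ satisfies
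\[
\varrho_s^2\,\mathsf d_s\ge2q(q-1)h^{q-2}\big(|\sigma_s^\top z|^2+\gamma|z|^2\big)-Ch^{q-1}.
\]
We have $(q-1)\gamma|z|^2-2|\sigma_s^\top z|^2\ge\gamma|z|^2$ by the choice of $q$. Also $2q\gamma(1-h)-Ch\ge-C'h^2$ on $[0,1]$. It follows that
\begin{equation}\label{bar}
\varrho_s^2\,\mathsf d_s-2q(q+1)h^{q-2}|\sigma_s^\top z|^2\ge-C'h^q .
\end{equation}
Dropping the second term on the left gives the first assertion.

Projecting It\^o's formula on $\bF^W$ gives $dZ_s=\E_s[\mathsf d_s]\,ds+\zeta_s\cdot dW_s$, with $\zeta_s=-2q\varrho_s^{-1}\E_s[h^{q-1}\sigma_s^\top z]$. By the Cauchy--Schwarz inequality,
\[
|\zeta_s|^2\le4q^2\varrho_s^{-2}Z_s\,\E_s\big[h^{q-2}|\sigma_s^\top z|^2\big].
\]
For $\delta>0$, the drift of $(Z_s+\delta)^{-1/q}$ is therefore, by \eqref{bar},
\[
-\frac1q(Z_s+\delta)^{-1-1/q}\Big(\E_s[\mathsf d_s]-\frac{q+1}{2q}\frac{|\zeta_s|^2}{Z_s+\delta}\Big)\le C'\varrho_s^{-2}(Z_s+\delta)^{-1/q}.
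\]
Apply optional stopping and let $\delta\downarrow0$.
\end{proof}

\begin{prop}\label{prop:lower}
There are $\kappa\in(0,1/2]$ and $C$ with the following property. Let $X\in\cX$ start from $X_t=z\in\R^d$, let $t+4r^2\le T$, and put $U=[t+r^2,t+4r^2)\times(z+[-r/2,r/2)^d)$. Then for every $\Gamma\in\cP^W\otimes\cB(\R^d)$,
\[
\E_t|\Gamma\cap U|\le Cr^{d+2}\Big(r^{-2}\,\E_t\int_t^T\one_\Gamma(s,X_s)\,ds\Big)^\kappa .
\]
\end{prop}

\begin{proof}
By Proposition \ref{prop:upper} and the Radon--Nikodym theorem, $\mu_s$ has a $\cP^W\otimes\cB(\R^d)$-measurable density $p(s,y)$ for a.e. $(\omega,s)$. We shall find $\eta\in(0,1]$ such that
\begin{equation}\label{neg}
\E_t\big\langle(r^dp)^{-\eta}\big\rangle_U\le C .
\end{equation}
The proposition then follows with $\kappa=\eta/(1+\eta)$, by H\"older's inequality applied to $\one_\Gamma=(\one_\Gamma r^dp)^\kappa(r^dp)^{-\kappa}$.

\smallskip\noindent\emph{Step 1: cells.} To a cell $\cc=(t_\cc,x_\cc,r_\cc)$ we attach
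\[
Q_\cc=x_\cc+[-r_\cc/2,r_\cc/2)^d,\qquad I_\cc=[t_\cc+r_\cc^2,\,t_\cc+4r_\cc^2),\qquad U_\cc=I_\cc\times Q_\cc,\qquad m_\cc=r_\cc^{-d}\mu_{t_\cc}(Q_\cc).
\]
Its children are the cells $(t_\cc+\frac34jr_\cc^2,\,x',\,r_\cc/2)$, where $j=1,\dots,4$ and $x'$ is the center of one of the $2^d$ dyadic subcubes of $Q_\cc$. The boxes of the children partition $U_\cc$ into equal parts.

Consider the family formed by $(t,z,r)$ and its descendants. Fix $\delta>0$, and let $C_*$ be the least constant such that
\[
\E_{t_\cc}\big\langle(\delta+p/m_\cc)^{-\eta}\big\rangle_{U_\cc}\le C_*\quad\text{a.s. on }\{m_\cc>0\}
\]
for all cells of this family. Clearly $C_*\le\delta^{-\eta}<\infty$. The first cell has $m_\cc=r^{-d}$, so \eqref{neg} will follow from a bound on $C_*$ that is independent of $\delta$.

Fix a cell $\cc_0=(t_0,x_0,r_0)$ of the family and put $m=m_{\cc_0}$. Below we work on $\{m>0\}$, and $\E,\bP$ are conditional on $\cF^W_{t_0}$.

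\smallskip\noindent\emph{Step 2: martingales that lie below the local mass.} For $s\ge t_0$ let
\[
\nu_s=m^{-1}\,\bP\big(X_s\in\cdot\,,\ X_{t_0}\in Q_{\cc_0}\mid\cF_s^W\big).
\]
This measure has total mass $r_0^d$ and a density $g\le p/m$. Proposition \ref{prop:upper} and duality give
\[
\E\int_{I_{\cc_0}}\!\int_{\R^d} g^{1+1/d}\,dy\,ds\le Cr_0^{d+2}.
\]
The same bound holds for the Hardy--Littlewood maximal function $\cM g$ in the space variable.

For $u\in I_{\cc_0}$, use the first part of Lemma \ref{lem:bar} with center $x_0$ and a radius going from $\sqrt d\,r_0$ at time $t_0$ to $r_0/2$ at time $u$. It gives $\E\nu_u(Q_{\cc_0})\ge cr_0^d$, so $\E\langle g\rangle_{U_{\cc_0}}\ge c$. We can therefore fix constants $\vartheta,n_*\in(0,1)$ such that $\Xi=g-\vartheta\cM g$ satisfies
\begin{equation}\label{Xi}
\E\langle\Xi\rangle_{U_{\cc_0}}\ge2n_*,\qquad \E\big\langle|\Xi|^{1+1/d}\big\rangle_{U_{\cc_0}}\le C .
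\end{equation}

For $\cc$ equal to $\cc_0$ or to one of its descendants, let $N^\cc_s=\E_s\langle\Xi\rangle_{U_\cc}$. This is a continuous $\bF^W$-martingale. We claim that, for a constant $L\ge\sqrt d$,
\begin{equation}\label{minor}
m\,N^\cc_s\le Cr_\cc^{-d}\mu_s\big(B_{Lr_\cc}(x_\cc)\big)\qquad\text{for all } s\in[t_0\vee(t_\cc-12r_\cc^2),\,t_\cc].
\end{equation}
Fix such an $s$, and let $(u,y)\in U_\cc$. Then $u-s\le16r_\cc^2$. By \eqref{tail},
\[
\E_s\nu_u(Q_\cc)\le C\int e^{-|y'-x_\cc|/r_\cc}\,\nu_s(dy').
\]
Again by \eqref{tail}, for all $\ell$ larger than a constant,
\[
\nu_s\big(B_{\ell r_\cc}(x_\cc)\big)\le2\,\E_s\nu_u\big(B_{3\ell r_\cc}(y)\big)\le C(\ell r_\cc)^d\,\E_s\cM g(u,y).
\]
Average both inequalities over $(u,y)\in U_\cc$ and split the integral into annuli. For a large integer $L$,
\[
\E_s\langle g\rangle_{U_\cc}\le Cr_\cc^{-d}\nu_s\big(B_{Lr_\cc}(x_\cc)\big)+C\sum_{\ell\ge L}e^{-\ell}(\ell+1)^d\;\E_s\langle\cM g\rangle_{U_\cc}.
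\]
Choose $L$ so that the coefficient of the last term is at most $\vartheta$. Since $m\nu_s\le\mu_s$, this proves \eqref{minor} for each fixed $s$. It holds for all $s$ simultaneously because $N^\cc$ is continuous and the mass of a closed ball is upper semicontinuous in $s$.

\smallskip\noindent\emph{Step 3: a random descent.} On a product extension of the probability space, choose $\cc_{i+1}=(t_{i+1},x_{i+1},r_{i+1})$ uniformly among the children of $\cc_i$, independently of $\cF$. The boxes shrink to a point $P$, which is uniform in $U_{\cc_i}$ given $\cc_0,\dots,\cc_i$. The times $t_i$ increase strictly to the time coordinate of $P$. As $\Xi$ is predictable, martingale convergence gives $N^{\cc_i}_{t_i}\to\Xi(P)$ a.s.

Say that step $i\ge0$ \emph{fails} if $N^{\cc_{i+1}}_s\le n_*$ for some $s\in[t_i,t_{i+1}]$, and let $\tau_i$ be the first such time. Let $E_i$ be the event that step $i$ is the first to fail, and put $E=\bigcup_iE_i$. Outside $E$,
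\begin{equation}\label{success}
p(P)/m\ge\Xi(P)\ge n_* .
\end{equation}
Given $\cc_0,\dots,\cc_{i+1}$, optional stopping for $N^{\cc_{i+1}}$ yields $\E[\Xi(P)\one_{E_i}]\le n_*\bP(E_i)$. With \eqref{Xi} and H\"older's inequality,
\[
2n_*\le\E\,\Xi(P)\le n_*+C\,\bP(E^c)^{1/(d+1)}.
\]
Hence $\bP(E)\le1-c_1$ for a constant $c_1\in(0,1)$.

\smallskip\noindent\emph{Step 4: restarting after a failure.} On $E_i$, either $\tau_i>t_i$ and $N^{\cc_{i+1}}_{\tau_i}=n_*$, or $\tau_i=t_i$ and $N^{\cc_i}_{t_i}\ge n_*$. We have $B_{Lr_{i+1}}(x_{i+1})\subset B_{Lr_i}(x_i)$. In both cases, therefore, \eqref{minor} gives
\[
\mu_{\tau_i}\big(B_{Lr_i}(x_i)\big)\ge c\,m\,r_i^d .
\]
Condition on $\cc_0,\dots,\cc_{i+2}$. Apply Lemma \ref{lem:bar} with $(\xi_s,\varrho_s)=(x_i,2Lr_i)$ on $[t_i,t_{i+1}]$, continued linearly to $(x_{i+2},r_{i+2}/2)$ at time $t_{i+2}$. Then $Z_{\tau_i}\ge c\,m\,r_i^d$ on $E_i$, and $Z_{t_{i+2}}\le r_{i+2}^dm_{\cc_{i+2}}$. Define $\Upsilon=1\vee(m/m_{\cc_{i+2}})$ on $E_i$. The lemma gives $\E[\Upsilon^{1/q}\one_{E_i}]\le C_1\bP(E_i)$. In particular, $m_{\cc_{i+2}}>0$ a.s. on $E_i$, and there
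\[
(\delta+p/m)^{-\eta}\le\Upsilon^\eta\,(\delta+p/m_{\cc_{i+2}})^{-\eta}.
\]
The variable $\Upsilon\one_{E_i}$ is determined by $\cc_0,\dots,\cc_{i+2}$ and $\cF^W_{t_{i+2}}$. Condition on these, use the definition of $C_*$, and sum over $i$. Together with \eqref{success} and H\"older's inequality, this gives, for $\eta<1/q$,
\[
\E\big(\delta+p(P)/m\big)^{-\eta}\le n_*^{-\eta}+C_*\,\E[\Upsilon^\eta\one_E]\le n_*^{-\eta}+C_*\,C_1^{\eta q}(1-c_1)^{1-\eta q}.
\]
Fix $\eta$ so small that $C_1^{\eta q}(1-c_1)^{1-\eta q}\le1-c_1/2$. The cell $\cc_0$ was arbitrary, so $C_*\le n_*^{-\eta}+(1-c_1/2)C_*$. Thus $C_*\le2n_*^{-\eta}/c_1$, and $\delta\downarrow0$ gives \eqref{neg}.
\end{proof}

\subsection{A Verification Estimate}

In this subsection, constants depend only on $d,K,T$. We first bound the drift of the minimum of a random field. Write $\mathbf W=(W,\tW)$.

\begin{lem}\label{lem:min}
Let $u$ be regular with martingale integrand $\chi$, let $X\in\cX$ start from a deterministic point at time $t$, and let $\lambda_s>0$ be smooth and deterministic. Put
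\[
M_s=\min_y\Big\{u(s,y)+\frac{\lambda_s}2|y-X_s|^2\Big\},
\]
and let $y_s$ be a progressive minimizer. For any bounded progressive matrix process $\Pi=(\Pi^0,\Pi^1)$ in $\R^{d\times d_0}\times\R^{d\times d_1}$, we have $\E_tM_T\le M_t+\E_t\int_t^T\Lambda_s\,ds$, where
\begin{align*}
\Lambda_s={}&\Big[-F_u+\tfrac12\tr(\Pi_s\Pi_s^\top D^2u)+\tr\big((\Pi^0_s)^\top D\chi\big)\Big](s,y_s)\\
&+\lambda_s(X_s-y_s)\cdot b_s+\frac{\lambda_s}2\big|\Pi_s-(\sigma_s,\ts_s)\big|^2+\frac{\lambda_s'}2|X_s-y_s|^2 .
\end{align*}
\end{lem}

\begin{proof}
Since $u$ is bounded and continuous, so is $M$, and $y_s-X_s$ is bounded. A progressive minimizer exists by measurable selection. For fixed $s$, put $Y_r=y_s+\Pi_s(\mathbf W_r-\mathbf W_s)$. Then
\[
M_r\le u(r,Y_r)+\frac{\lambda_r}2|Y_r-X_r|^2\qquad(r\ge s),
\]
with equality at $r=s$. By \eqref{IW}, for $E\in\cF^W_t$,
\[
\E\big[\one_E(M_{s+h}-M_s)\big]\le\E\Big[\one_E\int_s^{s+h}\Lambda_{s,r}\,dr\Big].
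\]
Here $\Lambda_{s,r}$ is the expression for $\Lambda_r$ with $(y_r,\Pi_r)$ replaced by $(Y_r,\Pi_s)$. Divide by $h$ and integrate over $s\in[t,T-h]$. The left side tends to $\E[\one_E(M_T-M_t)]$.

For a.e. $(\omega,s)$, the time $s$ is a Lebesgue point of $(b,\sigma,\ts)$. It is also a Lebesgue point of $r\mapsto(F_u,D^2u,D\chi)(r,\cdot)$ as a map into $C(B_j(0))$, for every integer $j$. At such points, $h^{-1}\int_s^{s+h}\Lambda_{s,r}\,dr\to\Lambda_s$. These averages are dominated by a multiple of the maximal function in time of $\Theta$, which lies in $L^2$, plus a multiple of $1+\sup_r(|\mathbf W_r|^2+|X_r|^2)$. Dominated convergence completes the proof.
\end{proof}

The next estimate shows that a field is almost an upper bound for $V$ if it rarely violates the Bellman inequality at points where its derivatives are moderate.

\begin{prop}\label{prop:ver}
There are constants $C_0,C$, depending only on $d,K,T$, with the following property. Let $u$ be regular with $u(T)=G$. Suppose that $F_u\ge H^\pi[u]-\theta$ for a policy $\pi$ and an integrable $\cP^W$-measurable process $\theta\ge0$. For $\lambda\ge2$, put
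\[
\cE=\big\{(\omega,s,y):\ |\cD u|\le C_0\lambda/\gamma,\ \ H[u]-F_u\ge\lambda^{-1}+\theta\big\},\qquad O=[t,T]\times B_{2\log\lambda+C_0}(x).
\]
Then, almost surely,
\begin{equation}\label{ver}
V(t,x)-u(t,x)\le\E_t\int_t^T\theta_s\,ds+\frac C\lambda+\frac{C\lambda}{\gamma^2}\big(\E_t|\cE\cap O|\big)^{1/(d+1)} .
\end{equation}
\end{prop}

\begin{proof}
Fix $\alpha\in\mathcal A$ and let $X\in\cX$ solve \eqref{state}. Apply Lemma \ref{lem:min} with $\lambda_s=\lambda e^{2(K^2+K+1)(T-s)}$. We have $M_t\le u(t,x)$ and, since $G$ is Lipschitz, $M_T\ge G(X_T)-K^2/(2\lambda)$. Hence
\begin{equation}\label{gain}
J(t,x;\alpha)-u(t,x)\le\frac C\lambda+\E_t\int_t^T\Lambda_s^*\,ds,\qquad \Lambda_s^*:=\Lambda_s+f^{\alpha_s}(s,X_s).
\end{equation}
Put $\ell_s=|X_s-y_s|$. At the minimizer,
\begin{equation}\label{contact}
Du(s,y_s)=\lambda_s(X_s-y_s),\qquad D^2u(s,y_s)+\lambda_sI\ge0 .
\end{equation}
We use two choices of $\Pi_s$. Fields are evaluated at $(s,y_s)$.

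\smallskip\noindent\emph{First choice: $\Pi_s=(\sigma^{\alpha_s},\ts^{\alpha_s})$.} By \eqref{contact} and the Lipschitz bounds,
\begin{equation}\label{ch1}
\Lambda_s^*\le H^{\alpha_s}[u]-F_u+K\ell_s+(K+K^2)\lambda_s\ell_s^2+\frac{\lambda_s'}2\ell_s^2\le H[u]-F_u+\frac{K^2}{4\lambda}.
\end{equation}

\smallskip\noindent\emph{Second choice: $\Pi_s=(\sigma^\pi-k\,D\chi/|D\chi|,\,0)$}, where $k=\gamma/(4K+2)$ and $0/0=0$. By \eqref{super}, the matrix $\mathsf P=\Sigma^\pi-\Pi_s\Pi_s^\top$ satisfies $\mathsf P\ge\frac\gamma2I$ and $\tr\mathsf P\le2K^2$. The hypothesis on $F_u$ gives
\[
\Lambda^*_s\le\theta_s-\tfrac12\tr(\mathsf PD^2u)-k|D\chi|+2K|Du|+C\lambda_s-3\lambda_s\ell_s^2 .
\]
By \eqref{contact}, $|Du|=\lambda_s\ell_s$ and
\[
-\tfrac12\tr(\mathsf PD^2u)\le-\frac\gamma4\tr(D^2u+\lambda_sI)+K^2\lambda_s\le-\frac\gamma4|D^2u|+C\lambda_s .
\]
Consequently, for some constants $c_2,C_2$,
\begin{equation}\label{ch2}
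\Lambda_s^*\le\theta_s+C_2\lambda-c_2\gamma|\cD u|-\lambda\ell_s^2 .
\end{equation}

Set $C_0=\max\{C_2/c_2,\sqrt{C_2}\}$. Use the first choice when $H[u]-F_u<\lambda^{-1}+\theta_s$, and the second otherwise. By \eqref{ch1} and \eqref{ch2},
\[
\Lambda_s^*\le\theta_s+\frac C\lambda+C_2\lambda\,\one\{(s,y_s)\in\cE,\ \ell_s\le C_0\}.
\]
Let $\Psi_s(y)=y+Du(s,y)/\lambda_s$, and let $\Gamma_s$ be the image under $\Psi_s$ of the time-$s$ section of $\cE\cap O$. Since $X_s=\Psi_s(y_s)$, the last indicator is at most
\[
\one\{|X_s-x|>2\log\lambda\}+\one_{\Gamma_s}(X_s).
\]
By \eqref{tail} with $r=1$, the first term has conditional expectation at most $C\lambda^{-2}$.

The set $\Gamma$ is $\cP^W\otimes\cB(\R^d)$-measurable. Indeed, $z\in\Gamma_s$ if and only if
\[
|z-\Psi_s(y)|+\big(|\cD u|-C_0\lambda/\gamma\big)_+(s,y)+\big(\lambda^{-1}+\theta-H[u]+F_u\big)_+(s,y)
\]
has minimum zero over $B_{2\log\lambda+C_0}(x)$, and this function is continuous in $y$. On $\cE$ we have $|\det D\Psi_s|\le C\gamma^{-d}$. The area formula gives $|\Gamma|\le C\gamma^{-d}|\cE\cap O|$, and Proposition \ref{prop:upper} then yields
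\[
\E_t\int_t^T\one_{\Gamma_s}(X_s)\,ds\le C\gamma^{-2d/(d+1)}\big(\E_t|\cE\cap O|\big)^{1/(d+1)}.
\]
Insert these bounds in \eqref{gain} and take the essential supremum over $\alpha$.
\end{proof}

\subsection{Proofs of the Main Results}

Lemma \ref{lem:hold} shows that $\Delta_k\ge0$, that $0\le V-v^k\le2K(1+T)$, and that
\begin{equation}\label{sum}
\sum_{k\ge0}\Delta_k(t,z)\le2K(1+T)+2,\qquad v^n\ge v^k-\frac2n\quad\text{for }1\le n/2\le k\le n .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm1}]
Fix $n$ and $(t,x)$ with $t<T$, and put $\overline\Delta_n=\int e^{-|z-x|}\Delta_n(t,z)\,dz$. Let $\lambda\ge2$ and $\Gamma=\{R^n\ge1/\lambda\}$. For $j\ge0$, put $r_j=2^{-j-1}\sqrt{T-t}$ and $I_j=[t+r_j^2,t+4r_j^2)$. These intervals partition $(t,T)$.

Apply Proposition \ref{prop:lower} to the processes of Lemma \ref{lem:hold}(ii) started from $(t,z)$. Use $\one_\Gamma\le\lambda R^n$ and pass to the limit along a subsequence. This gives
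\[
\E_t\big|\Gamma\cap\big(I_j\times(z+[-r_j/2,r_j/2)^d)\big)\big|\le Cr_j^{d+2-2\kappa}\lambda^\kappa\Delta_n(t,z)^\kappa .
\]
Let $O$ be as in Proposition \ref{prop:ver}, and let $B$ be the ball with center $x$ and radius $2\log\lambda+C_0+\sqrt{dT}$. Integrate over $z\in B$, divide by $r_j^d$ and sum over $j$. By H\"older's inequality and $\kappa\le1/2$,
\[
\E_t|\Gamma\cap O|\le C\lambda^\kappa\int_B\Delta_n(t,z)^\kappa\,dz\le C\lambda^{3\kappa}|B|^{1-\kappa}\,\overline\Delta_n^{\,\kappa}\le C\lambda^3\,\overline\Delta_n^{\,\kappa}.
\]
Now apply Proposition \ref{prop:ver} with $u=v^n$, $\pi=\pi^n$ and $\theta=0$. Then $\cE\subset\Gamma$, so almost surely, for all integers $\lambda\ge2$,
\[
V(t,x)-v^n(t,x)\le C\lambda^{-1}+C\lambda^3\,\overline\Delta_n^{\,\kappa/(d+1)} .
\]
Optimizing in $\lambda$, and using the boundedness of $V-v^n$ when $\overline\Delta_n\ge1$, proves \eqref{apost} with $\beta=\kappa/(4d+4)$.

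Let $n\ge2$. By \eqref{sum}, for almost every $\omega$ there is an index $k\in[n/2,n]$ with $\overline\Delta_k\le C/n$. Hence
\[
V(t,x)-v^n(t,x)\le V(t,x)-v^k(t,x)+\frac2n\le Cn^{-\beta}.
\]
The cases $n=1$ and $t=T$ are immediate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Constants now depend only on $d,K,T$. Fix $k$ and $(t,x)$. For $\tau\ge1$, consider the regular field $u_\tau=v^k+\tau w^k$, which has terminal value $G$. By \eqref{incr},
\[
F_{u_\tau}=H^{\pi^{k+1}}[u_\tau]+(\tau-1)(R^k-e^k).
\]
Thus Proposition \ref{prop:ver} applies to $u_\tau$ with $\pi=\pi^{k+1}$ and $\theta=\tau\theta^{k+1}$. The coefficients are bounded, so
\[
H[u_\tau]-H^{\pi^{k+1}}[u_\tau]\le e^k+C_3\tau|\cD w^k|
\]
for a constant $C_3$. Since $R^k\ge0$, it follows that $H[u_\tau]-F_{u_\tau}\le\tau\theta^{k+1}+C_3\tau|\cD w^k|$. On the exceptional set $\cE_\tau$ of $u_\tau$, therefore,
\begin{equation}\label{bad}
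|\cD v^k+\tau\cD w^k|\le C_0\lambda/\gamma,\qquad C_3\tau|\cD w^k|\ge1/\lambda .
\end{equation}

Put $N=2+2C_0C_3\lambda^2/\gamma$. The sets $\cE_{N^j}$, $j\ge1$, are pairwise disjoint. Indeed, at a point of $\cE_\tau\cap\cE_{\tau'}$ with $\tau'\ge N\tau$, \eqref{bad} would give
\[
\frac{N-1}{C_3\lambda}\le(\tau'-\tau)|\cD w^k|\le\frac{2C_0\lambda}\gamma,
\]
contrary to the choice of $N$. For every integer $l\ge1$, it follows that
\[
\min_{1\le j\le l}\E_t|\cE_{N^j}\cap O|\le\frac{|O|}l\le\frac{C(\log\lambda)^d}l .
\]
By \eqref{impr}, $u_\tau(t,x)+\E_t\int_t^T\tau\theta_s^{k+1}ds\le v^k(t,x)+\tau\Delta_k(t,x)$. Using \eqref{ver} for $\tau=N,\dots,N^l$, we obtain
\begin{equation}\label{logbound}
V(t,x)-v^k(t,x)\le N^l\Delta_k(t,x)+\frac C\lambda+\frac{C\lambda}{\gamma^2}\Big(\frac{(\log\lambda)^d}l\Big)^{1/(d+1)} .
\end{equation}

Take $\lambda=1/\delta_n$ and $l=\lceil\lambda^{6d+6}(\log\lambda)^d\rceil$. We may assume that $\lambda$ exceeds a large constant, since otherwise the claim follows from boundedness. As $\gamma\ge\lambda^{-2}$, the last term of \eqref{logbound} is at most $C/\lambda$. Moreover,
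\[
l\log N\le C\lambda^{6d+6}(\log\lambda)^{d+1}\le\tfrac12\lambda^{6d+7}=\tfrac12\log n .
\]
By \eqref{sum}, for almost every $\omega$ there is $k\in[n/2,n]$ with $\Delta_k(t,x)\le C/n$. For this $k$, \eqref{logbound} and \eqref{sum} give
\[
V(t,x)-v^n(t,x)\le Cn^{-1/2}+C/\lambda+2/n\le C\delta_n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Write $\delta=\delta_n\le1$. The modified problem has idiosyncratic noise $(\tW,\widehat W)$, with coefficient $(\ts*\rho_\delta,\,\delta I)$. It satisfies Assumption \ref{A1} with constant $K+\sqrt d$ and Assumption \ref{A2} with $\gamma=\delta^2$. It satisfies Assumption \ref{A3} by Young's convolution inequality, because $\sup_a|D^j(f^a*\rho_\delta)|\le(\sup_a|f^a|)*|D^j\rho_\delta|$. Proposition \ref{prop:run} provides a run, and Theorem \ref{thm2} gives $|V^\delta-v^n|\le C\delta$ for the modified value function $V^\delta$.

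The two sets of data differ by at most $C\delta$. For a common control, Gronwall's lemma gives $\E_t|X_s-X_s^\delta|^2\le C\delta^2$. The rewards are Lipschitz, so $|V-V^\delta|\le C\delta$.
\end{proof}

\section{Conclusion}\label{sec4}

For bounded Lipschitz data and nondegenerate idiosyncratic noise, every run of policy iteration for the fully nonlinear SHJB equation converges uniformly at an algebraic rate. Runs exist when the data are smooth and the rewards are square integrable. For degenerate problems with square-integrable rewards, mollification and artificial viscosity give an explicit logarithmic rate. None of the error bounds uses a modulus of continuity in time or in the environment, and none depends on the dimension of the common noise.

We do not know the best exponent in Theorem \ref{thm1}, or whether the rate in Corollary \ref{cor} can be made algebraic. The radii in Proposition \ref{prop:run} may decrease very quickly, so an estimate of the total computational cost would need a sharper analysis of the evaluation step.

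{\footnotesize
\begin{thebibliography}{99}
\bibitem{Cabre} X. Cabr\'e, Nondivergent elliptic equations on manifolds with nonnegative curvature, Comm. Pure Appl. Math., 50 (1997), 623--665.
\bibitem{CIL} M. G. Crandall, H. Ishii and P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, Bull. Amer. Math. Soc., 27 (1992), 1--67.
\bibitem{DWYZ} S. Deng, J. Wang, X. Yu and J. Zhang, Policy iteration convergence for exploratory stochastic control with controlled diffusion, arXiv:2612.40236.
\bibitem{DM} K. Du and Q. Meng, A revisit to $W^n_2$-theory of super-parabolic backward stochastic partial differential equations in $\R^d$, Stochastic Process. Appl., 120 (2010), 1996--2015.
\bibitem{FS} E. B. Fabes and D. W. Stroock, The $L^p$-integrability of Green's functions and fundamental solutions for elliptic and parabolic equations, Duke Math. J., 51 (1984), 997--1016.
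\bibitem{Howard} R. A. Howard, Dynamic Programming and Markov Processes, MIT Press, 1960.
\bibitem{Kaz} N. Kazamaki, Continuous Exponential Martingales and BMO, Lecture Notes in Math. 1579, Springer, 1994.
\bibitem{KSS} B. Kerimkulov, D. \v Si\v ska and \L. Szpruch, Exponential convergence and stability of Howard's policy improvement algorithm for controlled diffusions, SIAM J. Control Optim., 58 (2020), 1314--1340.
\bibitem{Krylov} N. V. Krylov, Controlled Diffusion Processes, Springer, 1980.
\bibitem{Krylov12} N. V. Krylov, Some $L_p$-estimates for elliptic and parabolic operators with measurable coefficients, arXiv:1201.4573.
\bibitem{KS} N. V. Krylov and M. V. Safonov, A certain property of solutions of parabolic equations with measurable coefficients, Izv. Akad. Nauk SSSR Ser. Mat., 44 (1980), 161--175.
\bibitem{Kunita} H. Kunita, Stochastic Flows and Stochastic Differential Equations, Cambridge University Press, 1990.
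\bibitem{LTY} Y. Li, S. Tang and Y. Ye, Uniform spatial Schauder estimates for general backward stochastic partial differential equations with random coefficients, arXiv:2611.22285.
\bibitem{Miao} L. Miao, Global Sobolev convergence of Howard iteration for finite-horizon controlled diffusions, arXiv:2609.15607.
\bibitem{MQ} H. U. Molla and J. Qiu, A policy iteration scheme for semilinear stochastic Hamilton--Jacobi--Bellman equations with exponential convergence, arXiv:2607.29024.
\bibitem{Nad} N. Nadirashvili, Nonuniqueness in the martingale problem and the Dirichlet problem for uniformly elliptic operators, Ann. Scuola Norm. Sup. Pisa Cl. Sci., 24 (1997), 537--549.
\bibitem{Peng} S. Peng, Stochastic Hamilton--Jacobi--Bellman equations, SIAM J. Control Optim., 30 (1992), 284--304.
\bibitem{PT} D. Possama\"i and L. Tangpi, A policy iteration algorithm for non-Markovian control problems, arXiv:2409.04037.
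\bibitem{Qiu18} J. Qiu, Viscosity solutions of stochastic Hamilton--Jacobi--Bellman equations, SIAM J. Control Optim., 56 (2018), 3708--3730.
\bibitem{Qiu26} J. Qiu, Existence and uniqueness of viscosity solutions for stochastic Hamilton--Jacobi--Bellman equations, arXiv:2610.10806.
\bibitem{Savin} O. Savin, Small perturbation solutions for elliptic equations, Comm. Partial Differential Equations, 32 (2007), 557--578.
\bibitem{Villani} C. Villani, Topics in Optimal Transportation, American Mathematical Society, 2003.
\bibitem{WZ} Z. Wang and Z. Zhou, Infinite-horizon policy iteration for controlled diffusions with unbounded coefficients, arXiv:2612.43583.
\end{thebibliography}}

\end{document}
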